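# Limits of Weight Tuning in the Objective Improvement Algorithm for Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The *objective improvement algorithm* solves a stochastic game by minimizing a sequence of weighted sums of slack variables over the Bellman inequalities. Its weights are free parameters, drawn at random to avoid degeneracy. We ask how much can be gained by choosing them well. Consider games with $n$ states in which every move ends play with probability at least $1/H$. For every such game and every initial policy, some weights between $1$ and $2nH$ make the first linear program return the value.

We show that no choice of weights need work for all initial policies. For $n/H$ sufficiently large, we construct a game in which *every* weight vector has an initial policy from which the algorithm solves $2^{\Omega(H\log^2(n/H))}$ linear programs. This is $2^{\Omega(n)}$ for $H$ proportional to $n$. It is $n^{\Omega(\log n)}$ for $H=2$, where strategy improvement is strongly polynomial. The bound holds for greedy policy updates, made at the current corner or at an improving adjacent corner with arbitrary tie-breaking, provided that the algorithm's random perturbation of the game is small enough. Under the same conditions, a superpolynomial bound holds for $H=2$ even if the weights are chosen anew in every iteration, as long as they stay within a factor $n^{1-\varepsilon}$ of each other.

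## I. Introduction

Synthesizing a controller against an uncooperative and partly random environment amounts to solving a two-player stochastic game [1], [2]. A modular design produces many such games, so it is natural to tune the parameters of the solver. This paper studies what tuning can achieve for the objective improvement algorithm of Dell'Erba, Schewe, and Trivedi [3], which extends a method for deterministic games [4].

**Algorithms for Stochastic Games.** Strategy improvement is strongly polynomial when the discount factor is fixed [5], but exponential in general for standard switching rules [6]. Van Dijk, Loho, and Maat [7] proved that its symmetric variant is exponential under every improvement rule. Closest to our work, Fearnley, Jurdziński, and Savani [8] proved exponential lower bounds for the Lemke and Cottle–Dantzig algorithms on discounted games. Their bounds require a particular covering vector or vertex order, which are the free parameters of those algorithms. The constructions in [6]–[8] use discount factors that tend to one.

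Recent preprints give a quasipolynomial algorithm for stochastic mean-payoff games [9] and a strongly polynomial one for a fixed number of random vertices [10]. They do not analyze objective improvement, for which we know of no earlier superpolynomial lower bound, with any weights.

**Weights in Objective Improvement.** The algorithm keeps the Bellman inequalities of both players fixed. A joint policy selects one slack variable per state, and a linear program minimizes their weighted sum. In [3] the weights are random, and their purpose is to break ties. However, they also determine which corner the linear program returns. *Can the weights be chosen to make the algorithm fast?* We give three answers.

1. *For one initial policy, yes.* Weights within a factor $2nH$ of each other make the first linear program return the value (Theorem 1).
2. *For all initial policies at once, no.* With the greedy updates of [3] and a small enough perturbation, a single game defeats every weight vector, including those computed from its solution (Theorem 2).
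3. *Nearly uniform weights do not help even adaptively.* Under the same conditions, weights that stay within a factor $R$ of each other can require $2^{\Omega(H\log^2(n/(RH)))}$ linear programs from a fixed initial policy, when $n/(RH)$ is sufficiently large (Theorem 3).

The first answer is a quantitative form of the fact that P-matrices are semipositive [11], in the spirit of Mangasarian's single linear programs for complementarity problems [12]. The other two are our main results.

**Approach.** Every weight vector has a lightest action. We build a game in which any state can be made the only one that violates its Bellman equation. The rest of the game then reacts to the size of the violation with many changes of policy. If that state owns the lightest action, no linear program can afford to skip these changes.

Following the value of one state is the idea of the Cottle–Dantzig algorithm. Our pairs of Max and Min states descend from the example of Björklund and Vorobyov [13], also used in [7], [8], and composing sawtooth maps is a standard device [14]. What is new is the treatment of all weight vectors in one game, and the proof that neither a whole linear program nor an improving edge offers a shortcut, even at a constant discount factor.

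## II. Problem Definition

*Definition 2.1 (Game):* A game has a finite set $S$ of non-sink states, each owned by Max ($d(s)=1$) or Min ($d(s)=-1$). Each action $a$ of a state $s$ has a reward $r(s,a)$ and transition probabilities $p(t|s,a)$ for $t\in S$. The game has *horizon* $H$ if $\sum_t p(t|s,a)\le\gamma:=1-1/H$ for all $s,a$. Play ends with the remaining probability.

For a valuation $V\in\mathbb R^S$, define the *Q-values* and *slacks*
$$Q(s,a;V)=r(s,a)+\sum_t p(t|s,a)V(t),\qquad \mathbf S(s,a;V)=d(s)\big(V(s)-Q(s,a;V)\big).$$
Let $TV(s)$ be the best Q-value for the owner of $s$. The *residual* of $s$ is
$$g(s;V)=\min_a\mathbf S(s,a;V)=d(s)\big(V(s)-TV(s)\big).$$
An action is *tight* if its slack is zero. The Bellman inequalities define the polyhedron $\mathcal P$ on which all slacks are nonnegative. Since $T$ is a contraction, exactly one valuation $V^*$ has all residuals zero. It is the value of the game [1].

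**Objective Improvement.** A *policy* $\sigma$ selects an action at every state of both players. It is *co-optimal* if all its actions are tight at $V^*$. A *weight vector* assigns $\beta(s,a)>0$ to every action. We write $\beta_0$ for the least weight and call $\max\beta/\beta_0$ the *spread*. Put
$$f_\sigma(V)=\sum_s\beta(s,\sigma(s))\,\mathbf S(s,\sigma(s);V),\qquad F(V)=\min_\sigma f_\sigma(V).$$
A policy is *greedy* at $V$ if $f_\sigma(V)=F(V)$.

*Definition 2.2 (Run):* A run from $\sigma_0$ repeats the following steps for $i=0,1,\dots$

1. Compute a corner $V_i$ of $\mathcal P$ that minimizes $f_{\sigma_i}$. Stop if $f_{\sigma_i}(V_i)=0$.
2. Choose $W_i$ to be either $V_i$ or an adjacent corner with $F(W_i)\le F(V_i)$.
3. Choose any policy $\sigma_{i+1}$ that is greedy at $W_i$.

This includes both updates implemented in [3]: the greedy one, and the move to an adjacent corner when the greedy one stalls. Some restriction on updates is necessary, since an arbitrary "better policy" could be a co-optimal one.

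**Reachability and Perturbation.** The algorithm of [3] is stated for reachability games, and our games have this form. Let $q=\sum_t p(t|s,a)$ and fix a small $\kappa>0$. Let the action move to the accepting and rejecting sinks with probabilities $(1-q)/2\pm\kappa r(s,a)$, respectively. Substituting $1/2+\kappa V$ for the reachability values multiplies all slacks by $\kappa$, so the runs are unchanged. Every action can reach both sinks, so the qualitative preprocessing of [3] removes nothing.

The algorithm also multiplies the transition probabilities by some $\lambda<1$ close to $1$, and adds independent uniform terms $\alpha(s,a)\in[0,1-\lambda]$ to the accepting probabilities. In our coordinates, this *perturbed game* has data
$$\lambda\,p(t|s,a)\qquad\text{and}\qquad\lambda\, r(s,a)+\big(\alpha(s,a)-(1-\lambda)/2\big)/\kappa .$$
These converge to the original data as $\lambda\to1$, uniformly in $\alpha$.

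Any $|S|+1$ inequalities have linearly dependent linear parts, so they can be simultaneously tight only if $\alpha$ satisfies a nontrivial linear equation. Hence, as observed in [3], $\mathcal P$ is *nondegenerate* for almost every $\alpha$: each corner has exactly $|S|$ tight inequalities.

## III. Tuning the Weights

**Good Weights for One Policy.** We begin with the positive answer.

*Theorem 1 (One Linear Program):* For every game with $n$ states and horizon $H$, and every policy $\sigma$, there are weights in $[1,2nH]$ for which $V^*$ is the unique minimizer of $f_\sigma$ on $\mathcal P$.

*Proof:* For a policy $\tau$, let
$$\Delta_\tau u(s)=d(s)\Big(u(s)-\sum_t p(t|s,\tau(s))u(t)\Big).$$
This linear map is invertible. Fix a co-optimal policy $\sigma^*$ and let $\mathcal D$ be the simplex of all $u$ with $\Delta_{\sigma^*}u\ge0$ and $\sum_s\Delta_{\sigma^*}u(s)=1$. For $V\in\mathcal P\setminus\{V^*\}$, the vector $V-V^*$ is a positive multiple of some $u\in\mathcal D$. It therefore suffices to find weights with $\sum_s\beta(s,\sigma(s))\Delta_\sigma u(s)>0$ on $\mathcal D$.

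Given $u\in\mathcal D$, choose $s$ with $|u(s)|=\|u\|_\infty$. The inequality $\Delta_{\sigma^*}u(s)\ge0$ forces $d(s)u(s)=\|u\|_\infty$. Thus $\Delta_\sigma u(s)\ge\|u\|_\infty/H$, while every other coordinate of $\Delta_\sigma u$ is at least $-2\|u\|_\infty$. Weight $2nH$ at $s$ and weight $1$ elsewhere give a sum of at least $2\|u\|_\infty$, which is bounded away from zero on $\mathcal D$. The minimax theorem, applied to $\mathcal D$ and $[1,2nH]^S$, gives one weight vector that works for all $u$. ∎

The proof uses $\sigma^*$, so it is not an algorithm. We now show that even this knowledge does not give weights that work for every initial policy.

**The Hard Games.** Fix integers $H\ge2$, $R\ge1$, $K\ge1$, and $w\ge2$ with $N:=(2w)^K\ge64$. Set
$$\mu=\gamma^{2K}/2,\qquad M=\lceil300R/\mu\rceil,\qquad e_i=3(2w)^{K-i}\ \ (0\le i\le K),\qquad\Lambda=Me_0=3NM.$$

The game consists of three *modules*, indexed by $k\in\{0,1,2\}$. A module consists of *groups*, each containing $M$ states with the same owner and the same actions. We write $\bar X$ for the average value in a group $X$. In module $k$, for $1\le i\le K$ and $1\le j\le w$, let
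$$b_{1j}=3\Lambda+k+(2j-1)e_1,\qquad b_{ij}=(2j-1)e_i\quad(i\ge2).$$
The table specifies each action by its Q-value. For example, the term $\gamma\bar X$ means that with probability $\gamma$ play moves to a uniformly random state of $X$.

| Group | Level | Owner | Q-values of the actions |
|---|---|---|---|
| $U_0$ | $0$ | Max | $0$, and $V(s)/16-\Lambda$ for each Max state $s$ of the other two modules |
| $L_0$ | $0$ | Min | $0$, and $V(s)/16+\Lambda$ for each Min state $s$ of the other two modules |
| $X_{ij}$ | $2i-1$ | Max | $\gamma\bar U_{i-1}-\gamma^{2i-1}b_{ij}/2$ and $\gamma\bar L_{i-1}+\gamma^{2i-1}b_{ij}/2$ |
| $Y_{ij}$ | $2i-1$ | Min | the same two as $X_{ij}$ |
| $U_i$ | $2i$ | Min | $\gamma\bar X_{ij}$ for $j=1,\dots,w$ |
| $L_i$ | $2i$ | Max | $\gamma\bar Y_{ij}$ for $j=1,\dots,w$ |

States on level $0$ are *inputs*. Their actions are called *stop* and *read $s$*. The game has horizon $H$ and $6M(1+K(w+1))$ states.

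Let $y_i=\gamma^{-2i}(\bar U_i-\bar L_i)$ and $c_i=\gamma(\bar U_{i-1}+\bar L_{i-1})/2$. The two Q-values at $X_{ij}$ and $Y_{ij}$ differ by $\gamma^{2i-1}(y_{i-1}-b_{ij})$. If the groups concerned have zero residuals, then
$$\bar X_{ij},\ \bar Y_{ij}=c_i\pm\gamma^{2i-1}|y_{i-1}-b_{ij}|/2,\qquad y_i=\min_j|y_{i-1}-b_{ij}|.\tag{1}$$

**The Track.** Fix any state $z$. Call its module *idle* and the other two *active*. The *position* of a valuation $V$ is the number $x$ defined by
$$d(z)V(z)=16(4\Lambda+x).$$
For $x\in I:=[3,3N-3]$, let $V^x$ be the valuation with position $x$ and zero residual at every state other than $z$. It exists and is unique by contraction, and it is $16$-Lipschitz in $x$ in the maximum norm. We call these valuations the *track*.

A *station* is an integer in $[6,3N-6]$ whose residue modulo $3$ is the index of an active module. It *belongs* to that module. Consecutive stations are at distance $1$ or $2$ and belong to different modules.

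*Lemma 1:* There is $\lambda_0<1$ such that the following holds in the perturbed game for all $\lambda\in(\lambda_0,1)$, all $\alpha$, and all $z$.

(a) Each input other than $z$ has exactly one tight action on the track. It reads $z$ if the input is in an active module and has the same owner as $z$, and stops otherwise. Each state of the idle module other than $z$ has exactly one tight action, independent of $x$.

(b) On the track, each slack at $z$ lies in $[60\Lambda,70\Lambda]$ and increases with $x$ at a rate in $[15,17]$. In particular, the track lies in $\mathcal P$ and avoids $V^*$.

(c) For each station $\xi$, its module contains a set $Z_\xi$ of at least $M$ non-input states such that the following holds for $|x-\xi|\le11/4$. Each state of the module outside $Z_\xi$ has exactly one tight action, independent of $x$. Each $t\in Z_\xi$ has two actions with slacks
$$\mu_t\max(0,x_t-x)\qquad\text{and}\qquad\mu_t\max(0,x-x_t),$$
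where $\mu_t\ge\mu$ and $|x_t-\xi|<1/4$. No other action of $t$ is tight.

*Proof:* We first treat the unperturbed game. Give $z$ its prescribed value, give the other inputs the values of the actions named in (a), and evaluate the remaining states level by level. We will see that the named actions are strictly best, so this valuation is $V^x$.

The rewards on a path down the levels of a module have total absolute value at most $\frac12\sum_i b_{iw}\le2\Lambda$. Inputs of active modules have absolute value at most $3\Lambda+x\le4\Lambda$. Hence all states of these modules have absolute value at most $6\Lambda$.

In the idle module, suppose first that $z$ is evaluated like any other state, with all inputs stopping. All values and all Q-values at non-inputs are then at most $2\Lambda$ in absolute value. By (1), $y_0=0$ and $y_i=3\Lambda+k+e_i$ for $i\ge1$.

The prescribed value satisfies $64\Lambda\le d(z)V(z)\le65\Lambda$. Imposing it moves $z$ by between $62\Lambda$ and $67\Lambda$ in the direction $d(z)$. Every other state and every group average of the idle module moves by at most $67\Lambda/M$. Thus every $y_i$ moves by at most $134\Lambda/(M\gamma^{2K})\le\Lambda/4$.

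All states other than $z$ therefore have absolute value at most $6\Lambda$. Reading one of them is worse than stopping by more than $\Lambda/2$, whereas reading $z$ is better than stopping by $3\Lambda+x$. This proves the claim about inputs. All Q-values at $z$ have absolute value at most $2\Lambda$, so its slacks lie in $[62\Lambda,67\Lambda]$.

In the idle module we still have $y_0<b_{1j}$, and $y_{i-1}>b_{ij}$ for $i\ge2$, for all $j$. Hence no state of $X_{ij}$ or $Y_{ij}$ has a tie between its actions. For fixed $i$, the $w$ values that (1) gives for the $\bar X_{ij}$ are distinct and within $e_0$ of each other, and the same holds for the $\bar Y_{ij}$. If $z$ lies in one of these groups, the average of that group moves by at least $62\Lambda/M=62e_0$. The move is upward for $X_{ij}$ and downward for $Y_{ij}$, so the next level strictly prefers another group. Thus $U_i$ and $L_i$ have unique best actions as well. By continuity, none of these actions depends on $x$.

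In an active module $k$, we have $y_0=3\Lambda+x$. Subtract $3\Lambda+k$ from $y_0$ and from all $b_{1j}$, so that $y_0=x-k\in(0,e_0)$. By (1), $y_i$ is the distance from $y_{i-1}\in[0,e_{i-1}]$ to the nearest odd multiple of $e_i$. Consequently $y_i\in[0,e_i]$ and $y_i\equiv\pm(x-k)\pmod{e_i}$.

Levels $2i-1$ and $2i$ contain a tie between best actions exactly when $y_{i-1}$ is a multiple of $e_i$ other than $0$ and $e_{i-1}$. This happens exactly when $x-k$ is a multiple of $e_i$ but not of $e_{i-1}$. So ties occur only when $x\equiv k\pmod 3$, and then for exactly one $i$. At a station $\xi$ there are two cases.

- If $y_{i-1}=(2j-1)e_i$, take $Z_\xi=X_{ij}\cup Y_{ij}$. The two Q-values differ by $\gamma^{2i-1}(y_{i-1}-(2j-1)e_i)$.
- If $y_{i-1}=2je_i$, take $Z_\xi=U_i\cup L_i$. The Q-values of actions $j$ and $j+1$ differ by $\pm\gamma^{2i}(y_{i-1}-2je_i)$.

These formulas hold for $|x-\xi|<3$, where $y_{i-1}$ is affine in $x$ with slope $\pm1$. This proves (c) with $x_t=\xi$ and $\mu_t\ge2\mu$.

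As $\lambda\to1$, the perturbed track converges to the unperturbed one, uniformly in $x$ and $\alpha$. The strict inequalities above hold on compact intervals, so they persist. For $t\in Z_\xi$, all states on lower levels of its module keep their tight actions on $|x-\xi|\le11/4$. The Q-values of $t$ are therefore affine there, with convergent coefficients. This gives (a), (c), and the range in (b).

Finally, the Q-values at $z$ are constant along the track if $z$ is not an input, and are $1$-Lipschitz in $x$ if it is. This gives the rates in (b). ∎

From now on we work in a perturbed game with $\lambda>\lambda_0$, and we assume that
$$R=1\quad\text{or}\quad z\text{ is not an input.}\tag{2}$$

**Leaving the Track.** Averaging over groups makes it expensive to influence a decision by creating residuals elsewhere.

*Lemma 2:* Let $W\in\mathcal P$ have position $x\in I$, and let $G=\sum_{t\ne z}g(t;W)$. Suppose that $TW(t)=TV^x(t)$ for every input $t\neq z$. Then each Q-value at a non-input state differs by at most $G/M$ between $W$ and $V^x$. Moreover, for every $x'\in I$ with $x'\le x+2G/(M\mu)$ and every action $a$ of $z$,
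$$\mathbf S(z,a;W)\ge\mathbf S(z,a;V^{x'})-G/(4R).\tag{3}$$

*Proof:* Fix a module. Let $G_\ell$ be the sum of its residuals at $W$ on levels at most $\ell$, omitting $z$, and let $G_{-1}=0$. By induction on $\ell$, a state $t\ne z$ on level $\ell$ satisfies
$$|W(t)-V^x(t)|\le g(t;W)+G_{\ell-1}/M,$$
and the group averages on level $\ell$ differ by at most $G_\ell/M$. Here we use that $W(z)=V^x(z)$. This proves the first claim and shows that $\|W-V^x\|_\infty\le G$.

The Q-values at an input thus differ by at most $G/16$. By (2) and $M\ge16R$, those at $z$ differ by at most $G/(16R)$. By Lemma 1(b), passing from $V^x$ to $V^{x'}$ increases a slack at $z$ by at most $34G/(M\mu)\le34G/(300R)$. These two errors sum to less than or equal to $G/(4R)$. ∎

**One Linear Program.** Say that $\sigma$ *fits* position $x$ if $\sigma(t)$ is tight at $V^x$ for every $t\neq z$, and $\beta(z,\sigma(z))\le2R\beta_0$. The other weights may be arbitrarily large.

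*Lemma 3:* If $\sigma$ fits $x_0\in[12,3N-12]$, then every minimizer of $f_\sigma$ on $\mathcal P$ is a track point $V^x$ with $x_0-5/2\le x\le x_0$.

*Proof:* Let $\xi$ be the largest station with $\xi+1/4\le x_0$, let $\xi'$ be the next station, and put $J=[\xi-1/2,x_0]$. Since $x_0<\xi'+1/4\le\xi+9/4$, all of $J$ is within $11/4$ of both stations. They belong to different modules, so Lemma 1 describes all tight actions on $J$.

For $t\ne z$, let $D_t(x)=\mathbf S(t,\sigma(t);V^x)$. On $J$, this function is either zero or equal to $\mu_t\max(0,x_t-x)$ with $x_t\le x_0$. The second form applies to every $t\in Z_\xi$.

Let $\varphi(x)=f_\sigma(V^x)$. On $[\xi-1/2,\xi-1/4]$, its slope is at most $34R\beta_0-M\mu\beta_0<0$. Hence every minimizer $x_1$ of $\varphi$ on $J$ satisfies $x_1\ge\xi-1/4>x_0-5/2$.

We show that $V^{x_1}$ is a local minimizer of $f_\sigma$ on $\mathcal P$. Take $W\in\mathcal P$ close to $V^{x_1}$, with position $x$ and with $G$ as in Lemma 2. By Lemma 1(a) and continuity, the inputs other than $z$ have the same best actions at $W$ and $V^x$. The Q-values of these actions depend only on $x$, so Lemma 2 applies. Set
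$$x'=\min\{x_0,\ x+2G/(M\mu)\}\in J.$$
We claim that, for every $t\neq z$,
$$\mathbf S(t,\sigma(t);W)\ge g(t;W)+D_t(x').\tag{4}$$
This is clear if $D_t(x')=0$. Otherwise $t$ is not an input and $x'<x_t\le x_0$. Then $x'=x+2G/(M\mu)$, so $D_t(x)\ge D_t(x')+2G/M$. By Lemma 2,
$$\mathbf S(t,\sigma(t);W)-g(t;W)=|TW(t)-Q(t,\sigma(t);W)|\ge D_t(x)-2G/M,$$
which proves (4).

Taking the weighted sum of (3) and (4) gives
$$f_\sigma(W)\ge\varphi(x')+\beta_0G-2R\beta_0\frac{G}{4R}\ge\varphi(x_1)+\frac{\beta_0G}{2}.$$
So $V^{x_1}$ is a local minimizer, and by convexity a global one.

Equality requires $G=0$, so $W=V^x$. It also requires $x\le x_0$, since otherwise the slack at $z$ is larger than at $V^{x_0}$. Hence the points $V^{x_1}$, for $x_1$ minimizing $\varphi$ on $J$, form an open and closed subset of the convex set of all minimizers. They are therefore all of it. ∎

**Adjacent Corners.** A single sawtooth has edges that jump between mirror-image positions. The second active module blocks them.

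*Lemma 4:* Suppose that $\mathcal P$ is nondegenerate and $\min_a\beta(z,a)\le R\beta_0$. Let $V=V^{x_1}$ be a corner with $x_1\in[9,3N-9]$. Every adjacent corner $W$ with $F(W)\le F(V)$ is a track point $V^x$ with $x_1-5/2\le x\le x_1$.

*Proof:* At $V$, no action of $z$ is tight and every other state has a tight action. By nondegeneracy, exactly one state $u$ has two tight actions. By Lemma 1, $u\in Z_\xi$ and $x_1=x_u$ for some station $\xi$. Let $B$ be the module of $u$.

Along the edge from $V$ to $W$, all but one of the tight actions remain tight. Let $t$ be the state of the released action. Call a module *intact* if each of its states other than $z$ keeps a tight action along the edge.

At any point of the edge with position $x\in I$, an intact module has the same values as in $V^x$. Indeed, its inputs other than $z$ stop or read $z$, and its remaining states other than $z$ have zero residual. By Lemma 1(c), we obtain:

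(∗) If a station $\zeta$ belongs to an intact module, then the positions on the edge do not include both $\zeta-1/4$ and $\zeta+1/4$.

At least one active module is intact. By (∗), all positions on the edge are within $7/2$ of $x_1$, and so lie in $I$. Let $x$ be the position of $W$.

Suppose that $t=u$. All modules are then intact, so $W=V^x$. By Lemma 1(b), $F$ strictly increases along the track, so $x\le x_1$. Applying (∗) to the largest station $\zeta\le x_1-1/4$ gives $x\ge x_1-5/2$, as required.

Suppose now that $t\ne u$. We show that $F(W)>F(V)$. The two modules not containing $t$ are intact, and the inputs of the third read only those two. Thus Lemma 2 applies to $W$, with $G=g(t;W)$. Both actions of $u$ remain tight along the edge. We claim that
$$|x-x_1|\le2G/(M\mu).\tag{5}$$

If $t\notin B$, then $B$ is intact, and the tie at $u$ keeps the position equal to $x_1$. If $t\in B$, then the other active module is intact. It has a station within distance $2$ on each side of $\xi$, so (∗) gives $|x-\xi|\le9/4$. The Q-values of the two actions of $u$ agree at $W$ and differ by $\mu_u|x-x_1|$ at $V^x$. Lemma 2 now gives (5).

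We have $G>0$, since otherwise (5) gives $W=V$. By (3) with $x'=x_1$, and by Lemma 1(b), every action $a$ of $z$ satisfies
$$\mathbf S(z,a;W)\ge\Big(1-\frac{G}{240R\Lambda}\Big)\mathbf S(z,a;V).$$
Also $F(V)=\min_a\beta(z,a)\mathbf S(z,a;V)\le70R\beta_0\Lambda$. State $t$ contributes at least $\beta_0G$ to $F(W)$, so
$$F(W)\ge\beta_0G+F(V)-\tfrac{70}{240}\beta_0G>F(V).\qquad∎$$

**Lower Bounds.** We can now state the main results. Logarithms have base two, $C$ is a sufficiently large absolute constant, and runs are taken in the perturbed game. The games have rational data of size polynomial in $n$.

*Theorem 2 (All Fixed Weights):* For all integers $H\ge2$ and $n\ge CH$, there are a game with at most $n$ states and horizon $H$, and a number $\lambda_0<1$, with the following property. For every $\lambda\in(\lambda_0,1)$, almost every $\alpha$, and every weight vector, there is an initial policy from which every run solves at least
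$$2^{(H/200)\log^2(n/H)}$$
linear programs. This policy depends only on which action has the least weight.

*Theorem 3 (Adaptive Weights of Bounded Spread):* For all integers $H\ge2$, $R\ge1$, and $n\ge CRH$, there are a game with at most $n$ states and horizon $H$, an initial policy, and a number $\lambda_0<1$, with the following property. For every $\lambda\in(\lambda_0,1)$ and almost every $\alpha$, every run from this policy with weights of spread at most $R$ solves at least
$$2^{(H/200)\log^2(n/(RH))}$$
linear programs. This holds even if the weights are replaced by arbitrary weights of spread at most $R$ before every linear program and every policy update.

*Proof of Theorems 2 and 3:* Use the game above, with $\lambda_0$ from Lemma 1 and any $\alpha$ for which $\mathcal P$ is nondegenerate.

For Theorem 2, take $R=1$, let $z$ be the state of a lightest action, and let $\sigma_0(z)$ be that action. For Theorem 3, take any non-input state $z$ and any action $\sigma_0(z)$. In both cases (2) holds, and $\min_a\beta(z,a)\le R\beta_0$ throughout the run.

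At the other states, let $\sigma_0$ select the tight actions at position $x_0=3N-25/2$. By Lemma 1 and its proof, these actions are unique and do not depend on $\lambda$ or $\alpha$. Thus $\sigma_0$ fits $x_0$.

Suppose that $\sigma_i$ fits $x_i\in[12,3N-12]$. By Lemma 3, $V_i$ lies on the track, so the run does not stop. By Lemmas 3 and 4, $W_i=V^{x_{i+1}}$ for some $x_{i+1}\in[x_i-5,x_i]$.

A greedy policy at $W_i$ selects a tight action at every state other than $z$. At $z$, Lemma 1(b) shows that it selects an action of weight at most $\frac76R\beta_0$. In Theorem 3, every action has weight at most $R\beta_0$ after any replacement of the weights. So in both cases $\sigma_{i+1}$ fits $x_{i+1}$. The run therefore solves at least $(3N-49/2)/5\ge N/2$ linear programs.

It remains to choose the parameters. Put $\nu=n/(RH)\ge C$ and
$$K=H\lfloor(\log\nu)/16\rfloor,\qquad w=\lfloor\nu^{1/4}\rfloor.$$
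Since $\gamma^{-H}\le4$, we have $\gamma^{-2K}\le\nu^{1/4}$ and $M\le601R\nu^{1/4}$. The number of states is $O(RH\nu^{1/2}\log\nu)$, which is at most $n=RH\nu$ when $C$ is large. For $\nu\ge2^{16}$, we have $N\ge64$ and
$$\log N=K\log(2w)\ge\frac{H\log^2\nu}{128}\ge1+\frac{H\log^2\nu}{200}.\qquad∎$$

## IV. Comparison with Other Algorithms

The following consequences use the update rule of Definition 2.2 and a perturbation with $\lambda>\lambda_0$.

**Fixed Discount.** Taking $H=\lfloor n/C\rfloor$ in Theorem 2 gives $2^{\Omega(n)}$ linear programs. Taking $H=2$ gives $n^{\Omega(\log n)}$, although a play then lasts at most two moves in expectation. On games with $m$ actions and horizon $H$, strategy improvement needs only $O(mH\log(nH))$ iterations [5], and value iteration contracts the error by a factor $1-1/H$ in each iteration. Objective improvement has no comparable polynomial guarantee at a fixed discount factor, whatever weights are fixed for the game.

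**Random Weights.** Let the weights in Theorem 2 be drawn from any distribution, which may depend on the game. There are at most $n^2$ actions, so one of them is lightest with probability at least $n^{-2}$. From the corresponding initial policy, the expected number of linear programs is at least $n^{-2}\,2^{(H/200)\log^2(n/H)}$. This covers the random weights of [3].

**A Threshold for the Spread.** For $H=2$, spread $4n$ always suffices to obtain the value from one linear program, by Theorem 1. For every fixed $\varepsilon>0$, spread $n^{1-\varepsilon}$ can require $n^{\Omega(\log n)}$ linear programs, by Theorem 3. Thus, for weights chosen with full knowledge of the game and the current policy, the threshold lies at spread $n^{1-o(1)}$.

## V. Conclusion

For a given initial policy, suitable weights let objective improvement find the value with one linear program. With greedy updates and a small perturbation, however, there are games on which every weight vector has an initial policy that forces exponentially many linear programs. A superpolynomial bound remains at discount factor $1/2$.

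Our bounds concern worst-case initial policies. They do not cover non-greedy updates, or perturbations of constant size. It is also open whether, at a fixed discount factor, some choice of weights and tie-breaking always finishes within $n^{O(\log n)}$ linear programs, which would match Theorem 2.
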